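# Strong convergence of dynamic mode decomposition eigenvalues below the noise floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total least squares dynamic mode decomposition (DMD) recovers its target eigenvalues with probability one when the number of observables is fixed. We let that number grow and ask which eigenvalues any method can recover from a signal comparable to the noise floor. The exact snapshot matrices split into orthogonally irreducible blocks. For Gaussian noise, we show that a normalized block $(B_1,B_2)$ is recoverable exactly when $\|B_1\otimes B_1+B_2\otimes B_2\|_2>1$. Thus one sufficiently strong mode generically reveals all the eigenvalues, including those of arbitrarily weak modes. We also prove a convergence rate, which is optimal up to logarithms for matrices of proportional dimensions.

**Keywords** dynamic mode decomposition, matrix pencils, strong convergence, spiked random matrices

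## 1. Introduction

The dynamic mode decomposition (DMD) [1] estimates eigenvalues of a dynamical system from snapshot matrices $X,Y\in\mathbb R^{m\times n}$. Its total least squares (TLS) version [2, 3] corrects for noise in both matrices. Aishima [4] introduced a model in which the exact snapshot matrices have the same range, and proved strong convergence of the TLS DMD for fixed $m$. See also [5].

In many applications $m$ is large as well. The singular value decomposition (SVD) then has a noise floor, below which signal singular values do not separate from the noise. This suggests a question about the model of [4]: *are the eigenvalues of modes below that floor really lost?*

We show that they generally are not, and we determine which ones are. The equal-range condition reduces the signal to a pair of small square matrices, and each irreducible block of this pair is recovered or lost as a whole. Our estimator finds every block above an explicit threshold, without knowing the noise level or the exact rank (Theorems 9 and 10). No estimator whose output accumulates only at true eigenvalues can guarantee more (Theorem 12).

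Sections 2 and 3 recall the model and the earlier results. Section 4 introduces the threshold and the algebraic lemmas. Section 5 presents the estimator, Section 6 proves its convergence, and Section 7 proves the converse. Section 8 concludes.

## 2. Koopman model and total least squares DMD

Suppose that $m$ observables lie in the span of $r$ Koopman eigenfunctions. The exact snapshot matrix $\bar X$ is then a sum of $r$ rank-one matrices, each the product of a spatial mode and a row of eigenfunction values. The next snapshots $\bar Y$ are obtained by multiplying the $j$th term by its eigenvalue $\lambda_j$. This motivates the following problem, where $\mathcal R$ denotes the range.

**Problem 1 ([4, Problem 7])** Unknown matrices satisfy
$$A\bar X=\bar Y,\qquad \operatorname{rank}[\bar X^\top,\bar Y^\top]^\top=r,\qquad \mathcal R(\bar X)=\mathcal R(\bar Y).$$
From $X=\bar X+E$ and $Y=\bar Y+F$, estimate the $r$ eigenvalues of $A$ on $\mathcal R(\bar X)$.

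The TLS DMD collects the first $r$ right singular vectors of $Z=[X^\top,Y^\top]^\top$ in a matrix $Q$ and returns the eigenvalues of $(XQ)^\dagger YQ$.

**Theorem 2 ([4, Theorem 13])** Fix $m>r$. Suppose that the columns of $[E^\top,F^\top]^\top$ are i.i.d. with mean zero and covariance $\sigma^2I$, and that $n^{-1}\bar X\bar X^\top$ tends to a matrix of rank $r$. Then the computed eigenvalues converge to eigenvalues of $A$ with probability one.

## 3. High-dimensional case

Let the columns of $U$ and $V$ be orthonormal bases of the column and row spaces of $\bar X$. In Problem 1, these are also the column and row spaces of $\bar Y$. Hence
$$\bar X=\sigma(mn)^{1/4}UP_1^{(n)}V^\top,\qquad \bar Y=\sigma(mn)^{1/4}UP_2^{(n)}V^\top \tag{1}$$
for a pair $P^{(n)}=(P_1^{(n)},P_2^{(n)})$ of $r\times r$ matrices. The *eigenvalues of a pair* $T$ are those of $T_2T_1^{-1}$. The targets in Problem 1 are the eigenvalues of $P^{(n)}$.

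**Assumption 3** The entries of $E,F$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ unknown. We have $m=m(n)\ge n^\gamma$ for some $\gamma>0$. The rank $r\ge0$ is fixed and at most a known number $R\ge1$. Finally, $P^{(n)}\to P$, where $P_1,P_2$ are nonsingular.

The deterministic matrices $U,V$ are arbitrary, and so is the joint law of the datasets for different $n$. The case $m\gg n$ is included. We write $N=\min(m,n)$.

The scale in (1) is that of the noise floor. If $m/n$ has a finite positive limit, the $j$th singular value of $Z$ separates from the noise exactly when the $j$th singular value of $[P_1^\top,P_2^\top]^\top$ exceeds $2^{1/4}$ [6].

Several works improve such thresholds by combining matrices. Baharav et al. [7] optimize weighted stacked SVDs and estimate the required signal strengths from the data. Rossetti and Reeves [8] study the model (1) with *known* small matrices. They characterize weak recovery of $U,V$ by message passing through singular values of a signal-to-noise operator, and our threshold is of that type. Yang, Sen and Lu [9] obtain sharp spectral thresholds for multi-view Wigner models. Li [10] obtains sharp algorithmic thresholds for two correlated rank-one spikes by counting two-colored cycles, with weights that depend on the model parameters.

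Those threshold results concern detection or correlation with the singular vectors. Here the target is the unknown, generally noncommuting pair $P$ itself. Our strategy of estimating parameters from cycle counts, with a second moment bound for the converse, follows Mossel, Neeman and Sly [11]. See [12] for such bounds in spiked models.

## 4. Proposed threshold and theory

A *pair* consists of two real matrices of equal size, possibly rectangular. Pairs $T,T'$ are *equivalent* if $T_i'=O_1T_iO_2$ for $i=1,2$, with $O_1,O_2$ orthogonal. Subspaces $\mathcal U,\mathcal V$ *reduce* $T$ if $T_i\mathcal V\subset\mathcal U$ and $T_i^\top\mathcal U\subset\mathcal V$ for $i=1,2$. The pair is *irreducible* if this forces both subspaces to be zero or both to be full. Irreducibility over $\mathbb C$ is defined with complex subspaces.

Every pair is equivalent to a direct sum of irreducible blocks. The blocks of $P$ are square because $P_1$ is nonsingular. For any two pairs, put
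$$M(S,T)=S_1\otimes T_1+S_2\otimes T_2,\qquad \rho(S,T)=\|M(S,T)\|_2,\qquad \rho(T)=\rho(T,T).$$
The matrix $M(S,T)$ represents the map $H\mapsto\sum_iS_iHT_i^\top$. In particular, for unit vectors $x,y$,
$$\textstyle\sum_i(y^\top T_ix)^2\le\rho(T). \tag{2}$$

**Definition 4** Let $T^+$ be the direct sum of the irreducible blocks $B$ of $T$ with $\rho(B)>1$, and let $T^-$ be the sum of the others.

Lemma 6 below shows in particular that $T^+$ is unique up to equivalence.

For $w\in\{1,2\}^{2k}$, let
$$\chi_k(T)_w=\operatorname{tr}(T_{w_1}T_{w_2}^\top\cdots T_{w_{2k-1}}T_{w_{2k}}^\top).$$
The vector $\chi_k(T)\in\mathbb R^{4^k}$ is invariant under equivalence and zero padding, and is additive over direct sums. Expanding the products gives
$$\langle\chi_k(S),\chi_k(T)\rangle=\operatorname{tr}\big[(M(S,T)M(S,T)^\top)^k\big]. \tag{3}$$
For pairs of size at most $R\times R$, it follows that
$$\rho(T)^k\le\|\chi_k(T)\|\le R\rho(T)^k. \tag{4}$$

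The exact values of such traces determine a pair of given size up to equivalence, by Specht-type theorems [13]. We need to know what they determine when their errors do not tend to zero. Part (b) of the next lemma parallels the overlap criterion for matrix product states [14].

**Lemma 5** Let $\eta(S,T)=\rho(S)+\rho(T)-2\rho(S,T)$.

(a) We have $\eta(S,T)\ge0$.

(b) If $S,T$ are nonzero and irreducible and $\eta(S,T)=0$, then they are equivalent.

(c) Let $S^{(n)}$ converge to a nonzero irreducible pair. Let $T^{(n)}$ be bounded pairs of the same size, with $\eta_n=\eta(S^{(n)},T^{(n)})\to0$. After replacing $T^{(n)}$ by equivalent pairs, $\|S^{(n)}-T^{(n)}\|^2=O(\eta_n)$.

(d) If $S$ is square, nonzero and irreducible over $\mathbb C$, then $\rho(S)$ is a simple singular value of $M(S,S)$.

**Proof** Choose $H,H'$ of Frobenius norm one that maximize $\langle H',\sum_iS_iHT_i^\top\rangle$. By their SVDs, we may replace $S,T$ by equivalent pairs so that $H,H'$ are diagonal, with entries $d_b,d_a'\ge0$. Then
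$$\rho(S,T)=\sum_{i,a,b}d_a'd_bS_i(a,b)T_i(a,b).$$
Let $D,D'$ be the square diagonal matrices with these entries, padded with zeros to fit $S$. We have
$$\sum_{i,a,b}d_a'd_bS_i(a,b)^2=\Big\langle D',\sum_iS_iDS_i^\top\Big\rangle\le\rho(S), \tag{5}$$
and similarly for $T$. Therefore
$$\sum_{i,a,b}d_a'd_b\big(S_i(a,b)-T_i(a,b)\big)^2\le\eta(S,T), \tag{6}$$
which proves (a).

If $\eta(S,T)=0$, equality holds in (5). Hence
$$\textstyle\sum_iS_iDS_i^\top=\rho(S)D',\qquad\sum_iS_i^\top D'S_i=\rho(S)D.$$
All summands are positive semidefinite, so the ranges of $D',D$ reduce $S$. If $S$ is irreducible, then $D,D'$ are nonsingular. In (b) the same holds for $T$, so the sizes agree and (6) gives $S=T$.

In (c), every subsequential limit of the pairs and their maximizers is such an equality case. The weights in (6) are thus bounded away from zero for large $n$, as required.

For (d), run the same argument with unitary changes of bases and $T=S$. It shows that every complex maximizer $H$ is nonsingular. A complex space of square matrices of dimension at least two contains a nonzero singular matrix. Hence the leading singular space has dimension one. (QED)

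By (a), the value of $\rho$ on a direct sum is its maximum over the summands. In particular, $\rho(P^-)\le1$.

**Lemma 6** Let $S^{(n)}\to S$ and $T^{(n)}\to T$ be $R\times R$ pairs, and let $K=K(n)\to\infty$. Suppose that
$$\|\chi_k(S^{(n)})-\chi_k(T^{(n)})\|\le e^{o(K)}\qquad(K<k\le K+3R^2).$$
Then $S^+$ and $T^+$ are equivalent.

**Proof** By (3), the square of the left side is $\sum_{i=1}^{3R^2}\nu_ix_i^k$. Here the $x_i$ are the squared singular values of the three matrices $M$, and $\nu_i\in\{1,-2\}$. Each $x_i$ converges as $n\to\infty$.

Let $x_*>1$ be one of the limits. Take a closed disc centered at $x_*$ that contains no other limit and lies in $|z|\ge1+c$ for some $c>0$. Let $\Gamma$ be its boundary. With $\omega(z)=\prod_i(z-x_i)$, define
$$g(x)=\frac1{2\pi\mathrm i}\oint_\Gamma z^{-K-1}\frac{\omega(z)-\omega(x)}{\omega(z)(z-x)}\,dz.$$
This polynomial has degree less than $3R^2$ and coefficients $O((1+c)^{-K})$. By Cauchy's formula, $x_i^{K+1}g(x_i)$ is one if $x_i$ is inside $\Gamma$, and zero otherwise. The hypothesis gives
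$$\sum_{x_i\text{ inside }\Gamma}\nu_i=\sum_i\nu_ix_i^{K+1}g(x_i)\to0.$$
Thus the weights cancel at every limit greater than one. Consequently,
$$\|\chi_k(S)-\chi_k(T)\|^2\le2R^2\quad\text{for all }k. \tag{7}$$

Now cancel the equivalent blocks of $S$ and $T$. This gives $\chi_k(S)-\chi_k(T)=\sum_B\mu_B\chi_k(B)$, where the $B$ are pairwise inequivalent nonzero irreducible pairs and the $\mu_B$ are nonzero integers. Suppose that $\rho_*=\max_B\rho(B)>1$. Lemma 5(a, b) gives $\rho(B,B')<\rho_*$ for $B\ne B'$. By (3), the left side of (7) is then at least $(1-o(1))\rho_*^{2k}$, a contradiction. (QED)

The blocks have a direct dynamical meaning. Suppose that the eigenvalues of $P$ are distinct, and write
$$\textstyle P_1=\sum_jc_j\psi_j^*,\qquad P_2=\sum_j\lambda_jc_j\psi_j^*.$$
The vectors $c_j$ and $\psi_j$ represent the spatial modes and the sampled eigenfunctions.

**Lemma 7** Join $i$ and $j$ whenever $c_i^*c_j\ne0$ or $\psi_i^*\psi_j\ne0$. The connected components give the irreducible blocks of $P$ over $\mathbb C$. Also joining conjugate eigenvalues gives the real blocks.

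**Proof** If $\mathcal U,\mathcal V$ reduce $P$, then $\mathcal U$ and $\mathcal U^\perp$ are invariant under $P_2P_1^{-1}$. They are therefore spanned by the $c_j$ with $j\in J$ and $j\notin J$, respectively, for some set $J$. The spaces $\mathcal V=P_1^*\mathcal U$ and $\mathcal V^\perp=P_1^*\mathcal U^\perp$ are spanned by the corresponding $\psi_j$. Thus no edge leaves $J$. Conversely, any such $J$ gives reducing subspaces. They are real exactly when $J$ is closed under conjugation. (QED)

## 5. Proposed algorithm

Regard $\chi_k(X,Y)$ as a polynomial in the $2mn$ data entries, and let $\Delta$ be the Laplacian in those entries. On polynomials, $e^{-t\Delta/2}$ is a finite sum, and it removes the bias caused by Gaussian noise of variance $t$.

Let $\Pi_k$ be the orthogonal projection onto the span of $\chi_k(T)$ over all $R\times R$ pairs $T$. The map $a\mapsto\langle a,\chi_k(\cdot)\rangle$ embeds this span in the polynomials of degree $2k$ in $2R^2$ variables. Hence
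$$\operatorname{rank}\Pi_k\le(2k+1)^{2R^2}. \tag{8}$$
The projection keeps the signal while discarding almost all of the $4^k$ noise directions. Define
$$\hat\sigma^2=\frac{\|X\|_F^2+\|Y\|_F^2}{2mn},\qquad h_k=\frac{\Pi_k\,(e^{-t\Delta/2}\chi_k)(X,Y)\big|_{t=\hat\sigma^2}}{(\hat\sigma^2\sqrt{mn})^k},\qquad \tau_n=(\log n)^{2R^2+8}.$$

**Algorithm 1** (Input: $X,Y,R$)

1. Set $K=\lceil\sqrt{\log n}\rceil$ and compute $h_k$ for $K<k\le K+3R^2$.
2. Find the smallest $q\in\{0,\dots,R\}$ for which some $q\times q$ pair $T$ satisfies $\|h_k-\chi_k(T)\|\le\tau_n$ for all these $k$.
3. Choose such a $T$ by any measurable rule and return its eigenvalues. Return nothing if there is no such pair or if $T_1$ is singular.

The Laplacian maps products of traces to linear combinations of products of traces. The data therefore enter through only $n^{o(1)}$ traces of matrix products, and step 2 has at most $2R^2$ unknowns.

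**Lemma 8** Let $\rho_n=\rho(P^{(n)})$. Under Assumption 3, with probability one, for all large $n$ and all $2\le k\le(\log n)^2$,
$$\|h_k-\chi_k(P^{(n)})\|\le\frac{\tau_n}{4}\Big(1+\frac{\rho_n^k}{\sqrt N}\Big).$$

**Proof** Since $h_k$ is scale invariant, we may divide the data by $\sigma(mn)^{1/4}$. They become $W_i=UP_i^{(n)}V^\top+G_i$, with noise variance $v=(mn)^{-1/2}$. Set
$$\delta_0=\frac{N^{-1/6}}{\sqrt{2\max(m,n)}},\qquad p=2\lceil\log n\rceil,\qquad L=2kp,\qquad\bar\rho=\max(1,\rho_n).$$
For a unit vector $a\in\mathbb R^{4^k}$ and a deterministic complex number $\delta$ with $|\delta|\le\delta_0$, we bound the $p$th moment of
$$f(\delta)=\big\langle a,\,(e^{-(1+\delta)v\Delta/2}\chi_k)(W)-\chi_k(P^{(n)})\big\rangle.$$

*Step 1: expansion.* The operator commutes with translations. Expanding each trace thus gives $f=\sum_{I\ne\emptyset}f_I$, where $I$ is the set of cyclic positions occupied by noise. Let $j$ be the number of maximal runs of signal factors, so that $j=0$ only for the full set $I$. At most $(2k)^{2j}$ sets have a given $j$.

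A signal run collapses to a word in $P^{(n)}$, with $U$ or $V$ on each side. For runs of length $\ell$, the sum of the squared Frobenius norms of all these words is at most $r\rho_n^\ell$. Indeed, this sum is the trace of the matrix obtained from $I_r$ by $\ell$ alternating applications of $M(P^{(n)},P^{(n)})$ and its transpose.

Summing over the letters of the signal runs yields a coefficient tensor $b$. It is indexed by the letters in $I$ and by $2j$ column numbers of $U$ or $V$, one at each end of a noise run. By the Cauchy–Schwarz inequality,
$$\|b\|\le r^{j/2}\bar\rho^k\quad(j\ge1),\qquad \|b\|=1\quad(j=0). \tag{9}$$

*Step 2: the weight of a matching.* By Isserlis' formula, $\mathbb E|f_I|^p$ is a sum over perfect matchings of the noise factors in $p$ copies of the trace. Matched factors have equal letters, row indices and column indices. A match between different copies has weight $v$. A match within one copy has weight $v-(1+\delta)v=-\delta v$, or its conjugate.

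Each noise factor has a row end and a column end. Call the meeting of two consecutive noise factors a *joint*. Joints and matches link the ends into closed loops and $pj$ open chains. Each loop or chain carries one index, whose range has size $d\in\{m,n\}$.

Distribute each factor $v$ by assigning $d^{-1/4}$ to each of the four ends involved. After summation over its index:

- a loop with $s$ joints contributes $d^{1-s/2}$;
- a chain with $s$ joints contributes $d^{-(s+1)/2}$ times a Kronecker delta of two column numbers, since $U^\top U=V^\top V=I_r$.

What remains is a complete contraction of $p$ copies of $b$. Contracting two indices of size $q$ within one tensor increases its norm by a factor of at most $\sqrt q$. Contracting two tensors over all their shared indices gives norm at most the product of their norms. The contraction is therefore bounded by $\|b\|^pr^{pj/2}$, times $\sqrt2$ for each match within one copy. Each such match now carries the factor $\sqrt2|\delta|\le1$.

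Call a joint *good* if it lies in a loop with exactly two joints, and *bad* otherwise. We check that each bad joint supplies a factor of at most $N^{-1/6}$.

- For loops with $s\ge3$, we have $d^{1-s/2}\le N^{-s/6}$.
- For chains, we have $d^{-(s+1)/2}\le N^{-1/2}N^{-s/6}$.
- A loop with $s=1$ arises from a match of consecutive factors in one copy. Since $k\ge2$, that match produces no second such loop. The combined factor is at most $\sqrt2|\delta|\sqrt d\le N^{-1/6}$.

A matching with $\beta$ bad joints thus contributes at most
$$\|b\|^p(r/N)^{pj/2}N^{-\beta/6} \tag{10}$$
in absolute value.

*Step 3: counting matchings.* There are at most $L^\beta$ choices of the bad joints. Cutting at them divides the noise factors into at most $\beta+p\max(j,1)$ pieces. At a good joint, the partner of one adjacent factor determines the other joint of the loop, and hence the partner of the other adjacent factor. One partner per piece therefore determines the matching. There are at most $L^{2\beta+p\max(j,1)}$ matchings with $\beta$ bad joints.

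For large $n$ we have $L^2N^{-1/6}\le1/2$. Summing (10) and using (9) gives
$$\|f_I\|_{L^p}\le2L\quad(j=0),\qquad\|f_I\|_{L^p}\le2\bar\rho^k(rL/\sqrt N)^j\quad(j\ge1).$$
Summing over $I$, we obtain
$$\|f(\delta)\|_{L^p}\le2L+\frac{16rk^2L\bar\rho^k}{\sqrt N}=O((\log n)^7)\Big(1+\frac{\rho_n^k}{\sqrt N}\Big). \tag{11}$$

*Step 4: conclusion.* Since $f$ is a polynomial in $\delta$, Cauchy's formula bounds $\sup_{|\delta|\le\delta_0/2}|f(\delta)|$ by twice the average of $|f|$ over $|\delta|=\delta_0$. This supremum thus satisfies (11) with an extra factor two. By Markov's inequality, it exceeds $e$ times that bound with probability at most $n^{-2}$.

Apply this to every $k$ and to an orthonormal basis of the range of $\Pi_k$. By (8), the failure probabilities are summable in $n$. By the Borel–Cantelli lemma, the projected error is eventually $O((\log n)^{2R^2+7})(1+\rho_n^k/\sqrt N)$, uniformly for $|\delta|\le\delta_0/2$.

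Finally, write $\hat\sigma^2=(1+\hat\delta)v$. The signal has bounded Frobenius norm, so Gaussian and chi-square tail bounds give $|\hat\delta|\le v\log n\le\delta_0/2$ eventually, with probability one. The remaining normalization is $(1+\hat\delta)^{-k}=1+O((\log n)^3/N)$. By (4), its effect is absorbed in the stated bound. (QED)

## 6. Convergence analysis of eigenvalues

Call a signal sequence *admissible* if Assumption 3 holds and either $P^-$ is empty or $P^{(n)}-P=O(n^{-c})$ for some $c>0$. The second condition excludes blocks that decouple arbitrarily slowly.

**Theorem 9** For every admissible sequence, the following holds with probability one. The number $q$ in Algorithm 1 eventually equals the size of $P^+$, and the computed pairs converge to $P^+$ up to equivalence. In particular, the computed eigenvalues converge to those of $P^+$, with multiplicities.

**Proof** For the lengths used in Algorithm 1, $C^k=n^{o(1)}$ for every constant $C>0$. Lemma 8 therefore gives $\|h_k-\chi_k(P^{(n)})\|\le\tau_n/2$ eventually.

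If $P^-$ is empty, then $P^{(n)}$ is feasible in step 2. Otherwise, (4) gives
$$\|\chi_k(P^{(n)})-\chi_k(P^+)\|\le C^kn^{-c}+\|\chi_k(P^-)\|\le R+o(1),$$
so $P^+$ is feasible. In both cases, $q$ is at most the size of $P^+$.

The selected pairs satisfy $\|\chi_k(T^{(n)})-\chi_k(P^{(n)})\|\le2\tau_n=e^{o(K)}$. They are bounded, by (2) and (4). Consider any convergent subsequence with constant $q$, and let $T$ be its limit. By Lemma 6, $T^+$ is equivalent to $P^+$. Since $T$ is no larger than $P^+$, the whole pair $T$ is equivalent to $P^+$. The eigenvalues converge because $P_1^+$ is nonsingular. (QED)

For example, take distinct nonzero real $\lambda_1,\dots,\lambda_r$ and a basis $c_1,\dots,c_r$ of $\mathbb R^r$ with
$$(1+\lambda_1^2)\|c_1\|^2>1,\qquad c_1^\top c_j\ne0\quad(j\ge2).$$
Let $P_1=[c_1,\epsilon c_2,\dots,\epsilon c_r]$ and $P_2=P_1\operatorname{diag}(\lambda_j)$. By Lemma 7 and (2), $P=P^+$. Hence **all $r$ eigenvalues are recovered for every fixed $\epsilon>0$**. In contrast, for small $\epsilon$ and proportional $m,n$, at most one singular value of $Z$ separates from the noise. None does if $(1+\lambda_1^2)\|c_1\|^2<\sqrt2$.

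Once Algorithm 1 has found the rank, longer traces give a rate. The irreducibility assumed below is generic by Lemma 7.

**Theorem 10** Under Assumption 3, let $P$ be irreducible over $\mathbb C$, with $\rho(P)>1$. There is a constant $\kappa=\kappa(P)$ with the following property. Let $\kappa\log n\le k\le(\log n)^2$, and let $T^{(n)}$ minimize $\|h_k-\chi_k(T)\|$ over $r\times r$ pairs. Then, with probability one and up to equivalence,
$$\|T^{(n)}-P^{(n)}\|=O(\tau_n/\sqrt N).$$

**Proof** A minimizer exists by (2) and (4). Put $\varepsilon=\tau_n/\sqrt N$. If $\kappa$ is large, then $\rho_n^k\ge\sqrt N$ eventually, and Lemma 8 gives
$$\|\chi_k(T^{(n)})-\chi_k(P^{(n)})\|\le\varepsilon\rho_n^k. \tag{12}$$
By (4), both $\|\chi_k(T^{(n)})\|^2$ and $\langle\chi_k(P^{(n)}),\chi_k(T^{(n)})\rangle$ lie between positive constant multiples of $\rho_n^{2k}$. Taking $2k$th roots in (3) shows that
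$$\alpha:=\rho(T^{(n)})/\rho_n\to1,\qquad\beta:=\rho(P^{(n)},T^{(n)})/\rho_n\to1.$$
By (2) and Lemma 5(c), we may assume that $T^{(n)}\to P$.

By Lemma 5(d), there is $\theta=\theta(P)<1$ such that the nonleading singular values of the three matrices $M$ are eventually at most $\theta\rho_n$. For large $\kappa$, (3) and (12) give
$$1+\alpha^{2k}-2\beta^{2k}\le\varepsilon^2+2R^2\theta^{2k}\le2\varepsilon^2.$$
In particular, $\beta^{2k}\ge1/3$ eventually. By convexity,
$$\Big(\frac{1+\alpha}2\Big)^{2k}\le\beta^{2k}+\varepsilon^2\le\beta^{2k}(1+3\varepsilon^2).$$
Hence $\eta(P^{(n)},T^{(n)})=\rho_n(1+\alpha-2\beta)=O(\varepsilon^2)$. Another application of Lemma 5(c) finishes the proof. (QED)

Eigenvalues of $P^{(n)}$ whose limits are simple are therefore estimated with error $O(\tau_n/\sqrt N)$. For $m\asymp n$, this is optimal up to the logarithmic factor. Indeed, multiplying $P_2^{(n)}$ by $1+(mn)^{-1/4}$ moves every eigenvalue by order $(mn)^{-1/4}$, while the Kullback–Leibler divergence between the two data laws stays bounded.

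## 7. Optimality of the threshold

Let $P'$ and $B$ be square pairs of total size at most $R$, where $B$ has size $b$. Let $\mathbb Q_n$ be the law of the data when the signal is $P'$, placed in the leading corner and scaled as in (1). Let $\mathbb P_n$ be the law after adding the signal $B$ along independent, uniformly distributed orthonormal frames in the remaining rows and columns.

**Lemma 11** If $\rho(B)\le\varrho<1$ and $(1-\varrho)N\ge4R+2$, then every event $\mathcal E$ satisfies
$$\mathbb P_n(\mathcal E)^2\le C_R(1-\varrho)^{-R^2}\,\mathbb Q_n(\mathcal E).$$

**Proof** Take two independent copies $(U,V)$ and $(\tilde U,\tilde V)$ of the frames, and put $\Theta=U^\top\tilde U$ and $\Theta'=V^\top\tilde V$. Gaussian integration gives
$$\mathbb E_{\mathbb Q_n}\Big(\frac{d\mathbb P_n}{d\mathbb Q_n}\Big)^2=\mathbb E\exp\Big(\sqrt{mn}\,\Big\langle\Theta,\sum_iB_i\Theta'B_i^\top\Big\rangle\Big)\le\mathbb Ee^{\varrho m\|\Theta\|_F^2/2}\;\mathbb Ee^{\varrho n\|\Theta'\|_F^2/2}.$$
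The matrix $\Theta$ is distributed as a $b\times b$ corner of a Haar orthogonal matrix whose order $d$ is the number of remaining rows. Its density on $\|\Theta\|_2<1$ is
$$c_d\det(I-\Theta^\top\Theta)^{(d-2b-1)/2}$$
[15, Chapter 7]. Integrating over $\|\Theta\|_F\le d^{-1/2}$ shows that $c_d=O(d^{b^2/2})$. Also, $\det(I-\Theta^\top\Theta)\le e^{-\|\Theta\|_F^2}$. The first expectation on the right is therefore at most
$$Cm^{b^2/2}\big((1-\varrho)m-2R-1\big)^{-b^2/2}\le C'(1-\varrho)^{-b^2/2}.$$
The second is bounded in the same way. The Cauchy–Schwarz inequality gives the claim. (QED)

An *estimator* is any sequence of measurable maps from $(X,Y)$ to lists of at most $R$ complex numbers. It may depend on $\sigma$. It *finds* $\lambda$ if the distance from $\lambda$ to its output tends to zero in probability.

Call an estimator *sound* if, for every admissible sequence and every joint law of the datasets, all accumulation points of its output are eigenvalues of the limit pair with probability one. By Theorem 9, Algorithm 1 is sound.

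**Theorem 12** (a) Let $\lambda$ be an eigenvalue of $P$ but not of $P^+$. Every sound estimator fails to find $\lambda$ for some admissible sequence with limit $P$.

(b) Let $P=P'\oplus B$ with $\rho(B)<1$, and let $\lambda$ be an eigenvalue of $B$. Take any estimator, sound or not, which may know $r$. For all but finitely many $t\in(0,1]$, it fails to find $t\lambda$ for some sequence with $P^{(n)}=P'\oplus(B_1,tB_2)$.

**Proof** (a) Take $P'=P^+$ and independent datasets. Let $\mathcal E_n$ be the event that the output meets a fixed closed disc centered at $\lambda$ and containing no eigenvalue of $P^+$. Soundness and the second Borel–Cantelli lemma give $\sum_n\mathbb Q_n(\mathcal E_n)<\infty$. Hence $\mathbb Q_n(\mathcal E_n)\le1/n$ for infinitely many $n$.

Choose $0<c<\min(\gamma,R^{-2})$. Apply Lemma 11 with $B=\sqrt{1-n^{-c}}\,P^-$ and $\varrho=1-n^{-c}$. Along those $n$,
$$\mathbb P_n(\mathcal E_n)^2\le C_Rn^{cR^2-1}\to0.$$
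For each $n$, choose deterministic frames for which the probability of $\mathcal E_n$ is at most its average. This gives the required admissible sequence. The argument includes blocks with $\rho=1$.

(b) Replacing $B_2$ by $tB_2$ does not increase the absolute value of any entry of $\chi_k(B)$. By (4), it does not increase $\rho(B)$.

Suppose that, for $J$ different values of $t$, the estimator finds $t\lambda$ for every sequence of frames. Since $\lambda\ne0$, these $J$ points have disjoint surrounding discs. For each $t$, the probability that the output meets its disc tends to one uniformly over the frames, and hence also under the corresponding $\mathbb P_n$. By Lemma 11, each of the $J$ events eventually has $\mathbb Q_n$-probability at least a constant $c_0>0$ independent of $t$. At most $R$ of them occur together, so $J\le R/c_0$. (QED)

## 8. Concluding remarks

For the equal-range model of [4] at the scale of the noise floor, the recoverable spectrum is exactly that of $P^+$. The eigenvalue of a weak mode survives whenever a chain of spatial or temporal correlations connects it to a sufficiently strong mode.

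The results concern eigenvalues, and make no claim of convergence for the spatial modes. They assume Gaussian noise that is independent in $X$ and $Y$, so they do not cover overlapping snapshots from a single noisy record. The tolerance $\tau_n$ was chosen for the asymptotic proof and is too conservative for practical sample sizes.
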